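# FOUR CAN BE A CROWD: THE EXACT ANNOTATION DEPTH AT WHICH LABEL VALIDITY BECOMES DECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two annotators give different labels, one of them may have erred, or both labels may be valid. If every object has one true label, three annotators per object are known to reveal the error rates without gold data. We solve the corresponding problem when objects have any number of valid labels, supported by unknown shares of the population. For every pattern of labels that can be valid together, every annotation depth, and every label, a finite elimination rule tells whether the table separates genuine support for that label from error. If it does, claims about the label can be selected with finite-sample false discovery rate (FDR) control and power tending to one. If it does not, we construct a second model with the same data distribution and different valid labels. Three annotators never separate any label. Four separate all of them under a pairwise exclusion condition that allows half the vocabulary to be valid at once, and a polynomial-time estimator attains this depth.

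## 1 INTRODUCTION

A label chosen by one annotator in ten may be a minority reading of the object. It may also be what one annotator in ten reports when intending a similar label. Classical aggregation assumes the second explanation (Dawid & Skene, 1979), and soft labels preserve the votes as though the first were true. Telling the two apart is a central problem in the study of human label variation (Plank, 2022).

Anonymous (2027) proposes to test each object–label pair and release labels under FDR control. This requires knowing how much support an invalid label receives. That work fits a null to low counts and proves validity conditional on a pure screen and a correct covariate model. If annotators confuse labels, however, the null mean of a label depends on which *other* labels are valid, and an invalid label can outvote a valid one. The false-plurality experiment in that paper supplies the null mean as known.

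We therefore ask the question that precedes calibration: *how many annotators per object are needed before the table determines which support is error?* The answer differs from label to label. It is governed by the combinations of labels that are never valid together.

### 1.1 Our Contributions

We extend the Dawid–Skene model by giving each object a distribution over its valid labels. These distributions follow an unknown nonparametric law, subject to a nondegeneracy condition.

Our main result, Theorem 2, determines exactly which entries of the unmixing between labels are identified at each depth. It holds for every such law, so it is an instance-by-instance characterization rather than a worst-case bound. Theorem 4 converts it into a dichotomy for FDR-controlled selection.

At depth three nothing is resolved (Corollary 3). Three annotators can fail even when the possible valid sets are known (Proposition 1). At depth four, pairwise exclusions can resolve everything, in polynomial time and with no bound on the number of valid labels (Theorem 5). For random families of valid sets the threshold is all-or-nothing, and we compute it (Proposition 6).

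### 1.2 Related Work

**One true label.** Identifiability from three annotators follows from Kruskal (1977); see Allman et al. (2009) and Zhang et al. (2016). The closest precursor of our gap between three and four is due to Vandermeulen & Scott (2019). They show that a mixture of linearly independent components is identified by groups of three among mixtures with no more components, and by groups of four among all finite mixtures. In these results each object belongs to one class.

**Disagreement and admixture.** VariErr (Weber-Genzel et al., 2024) separates error from variation using extra validity judgments, and NUTMEG (Ivey et al., 2025) uses annotator backgrounds. We use the votes alone. Our model is formally a topic model in which depth is document length. Existing guarantees use anchor words (Arora et al., 2012), a minimum-volume constraint (Chen et al., 2021), or Dirichlet proportions (Anandkumar et al., 2014; Do et al., 2025; arXiv:2612.41741). We assume none of these. In dictionary learning, where the mixtures themselves are observed, Garfinkle & Hillar (2019) prove uniqueness using a singleton intersection property of the supports. That property is the infinite-depth limit of our criterion.

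**Algebraic tools.** Vanishing polynomials were used to find subspace arrangements by Vidal et al. (2005), and prescribed zero moments to identify linear mixtures by Mesters & Zwiernik (2024). Recovering hidden coordinates from a Lie algebra follows Kayal (2012). Our iteration is related to the core variety of a moment problem (Blekherman & Fialkow, 2020), and our converse uses an extreme-monomial argument in the tradition of Reznick (1978). To our knowledge, the elimination rule and its exactness are new.

## 2 PROBLEM FORMULATION

There are $K\ge2$ labels. An object has a vector $\theta$ in the probability simplex, where $\theta_k$ is the share of the population whose perspective selects label $k$. Its *valid set* is $\operatorname{supp}\theta$, so the null hypothesis for label $k$ is $\theta_k=0$. Objects are drawn independently, with $\theta\sim G$.

Each of $M$ annotators independently draws an intended label from $\theta$ and reports it through a confusion matrix $C_j$. This matrix is column-stochastic with $K$ linearly independent columns, and it may have more than $K$ rows. Thus
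$$\Pr(Y_1=y_1,\dots,Y_M=y_M)=\mathbb E\prod_{j=1}^M(C_j\theta)_{y_j}.\tag{1}$$
Dawid–Skene is the case in which $\theta$ is always a vertex. Two models are *equivalent at depth $M$* if they give the same law (1).

A set $S$ of labels is *compatible* if $\Pr(S\subseteq\operatorname{supp}\theta)>0$. The family $\mathcal S$ of compatible sets is the *pattern* of $G$. The analyst knows neither the $C_j$, nor $G$, nor $\mathcal S$.

Some restriction is unavoidable. Otherwise a table with a common matrix $C$ could always be explained by error-free annotators whose perspectives are $C\theta$.

**Assumption (Nondegeneracy at depth $M$).** Every singleton is compatible. For each $b\le M$, the monomials $\theta^\alpha$ with $|\alpha|=b$ and $\operatorname{supp}\alpha\in\mathcal S$ are linearly independent in $L^2(G)$.

In words, the only homogeneous identities of degree at most $M$ come from labels that are never valid together. This holds for Dawid–Skene. If every label occurs, it also holds whenever the shares have a density on each maximal valid set. Unless stated otherwise, all models below are nondegenerate.

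### 2.1 Why Multiple Valid Labels Break the Three-Annotator Rule

The classical theorem gives the analyst the pattern, since valid sets are known to be singletons. Knowing the pattern is no longer enough when several labels can be valid. In the *opposites pattern*, the labels form $K/2$ pairs, such as praise and criticism of each aspect of a product. A set is compatible if it contains no complete pair.

**Proposition 1 (Three fail even for a known pattern).** *Let $K\ge4$ be even, let $G$ have the opposites pattern, and let $C_1,C_2,C_3$ have positive entries. There is a family of equivalent models at depth three, all with this same pattern, whose confusion matrices form a manifold of dimension $K(K-2)/2$.*

All proofs are in Appendix C.

## 3 DECIDABLE LABELS AND FDR CONTROL

### 3.1 The Elimination Rule

For each label $k$ we maintain a set $U_k$ of labels whose support can still be mistaken for support for $k$. Let $J=(u_1,\dots,u_a)$ be a list of labels, possibly empty or with repeats, and let $Q$ be a set of labels. The pair $(J,Q)$ has *cost* $a+2|Q|$. It is *blocked* if
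$$Q\cup\{v_1,\dots,v_a\}\notin\mathcal S\qquad\text{for all }v_1\in U_{u_1},\dots,v_a\in U_{u_a}.$$

**Rule at depth $M$.** Start with $U_k=[K]$ for all $k$. In each round, delete $l$ from $U_k$ whenever some $(J,Q)$ of cost at most $M-2$ satisfies
$$(J,Q\cup\{k\})\text{ is blocked},\qquad (J,Q\cup\{l\})\text{ is not blocked}.\tag{2}$$
Deletions within a round are simultaneous. Stop when nothing changes, and call $k$ *resolved* if $U_k=\{k\}$.

A pair $(k,l)$ survives a round when being blocked with $k$ implies being blocked with $l$. This relation is reflexive and transitive, so every round preserves
$$k\in U_k,\qquad l\in U_k\ \Longrightarrow\ U_l\subseteq U_k.\tag{3}$$

The costs have a simple meaning. A zero mean shows that a quantity vanishes only if the quantity is known to be nonnegative. An unknown linear form must be squared, which takes two annotators. A share that has already been located is nonnegative and takes only one.

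**Theorem 2 (Exact identification at every depth).** *Fix $M\ge3$ and a model $(C_1,\dots,C_M,G)$. Let $U$ be the output of the rule for its pattern.*

*(a) Every equivalent model has $K$ labels. After renaming them, its confusion matrices are $C_jA^{-1}$ for a single invertible matrix $A$ with unit column sums and*
$$A_{kl}=0\quad\text{whenever }l\notin U_k.$$

*(b) Conversely, let $A$ be invertible with unit column sums, with $A_{kl}>0$ for $l\in U_k$ and $A_{kl}=0$ otherwise. If the matrices $C_jA^{-1}$ are nonnegative, they are the confusion matrices of an equivalent model.*

If the $C_j$ have positive entries, the last condition in (b) holds for all $A$ near the identity. The set of confusion matrices consistent with the table then has dimension exactly $\sum_k(|U_k|-1)$. In particular, **the confusion matrices are identified up to renaming if and only if every label is resolved.**

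Call $S$ a *witness* for $(k,l)$ if $S\cup\{l\}\in\mathcal S$ and $S\cup\{k\}\notin\mathcal S$. Call the pattern *pairwise separated* if every ordered pair $k\ne l$ has a witness $\{m\}$, where $m=l$ is allowed.

**Corollary 3 (Depth thresholds).**

1. *At depth three, $U_k=[K]$ for every pattern and every label.*
2. *At every depth $M\ge4$, all labels of a pairwise separated pattern are resolved.*
3. *If $(k,l)$ has no witness, then $l\in U_k$ at every depth. If its smallest witness has size $r$, then $l\in U_k$ for $M<r+2$ and $l\notin U_k$ for $M\ge2r+2$.*

The opposites pattern is pairwise separated: take $m$ to be the partner of $k$. Four annotators therefore suffice for it, although it has $3^{K/2}$ compatible sets with up to $K/2$ labels each.

### 3.2 Selection With FDR Control

For selection, let all annotators share a square matrix $C$ with $C_{kk}\ge2/3$, which fixes the names of the labels. A *pilot* table has $n$ objects at depth $M$. Independently, each of finitely many *target* objects has an arbitrary fixed vector $\theta_i$ and receives $M_i$ reports. We select from a prespecified family of $H$ claims "$\theta_{ik}>0$".

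For $\tau>0$, let $\mathfrak M_\tau$ be the class of such models for which the Gram matrices of the monomials in the nondegeneracy assumption are all at least $\tau I$. Every such model lies in some $\mathfrak M_\tau$.

**Theorem 4 (Selection dichotomy).** *Fix $M\ge3$ and $q\in(0,1)$.*

*(a) For every $\tau>0$ there is a rule with $\mathrm{FDR}\le q$ under every model in $\mathfrak M_\tau$, for all $n$, all targets and all target depths. Under each such model, it releases every true claim about a resolved label with probability tending to one as $n$ and the $M_i$ grow.*

*(b) Suppose that $k$ is unresolved under $(C,G)$, where $C$ is positive with diagonal entries above $2/3$. There are an equivalent model $(C',G')$ and a vector $\theta'$, with $\theta'_k>0$ and support compatible under $G'$, for which the following holds. Take any rule that controls the FDR of claims about $k$ under $(C,G)$ for all targets. Under $(C',G')$, with every target equal to $\theta'$, it releases none of these claims with probability at least $1-q$, whatever $n$ and the $M_i$ are.*

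In (b) every claim is true. Neither more pilot objects nor deeper annotation of the targets helps.

### 3.3 An Efficient Estimator From Four Annotators

Let $C$ be common and square, with smallest singular value at least $\sigma$. Let the pattern be pairwise separated. We need nondegeneracy only in degree two:
$$\mathbb E(\theta^\top X\theta)^2\ge\lambda\|X\|_F^2\quad\text{for all symmetric }X\text{ with }X_{km}=0\text{ whenever }\{k,m\}\notin\mathcal S.$$
Write $D_BX=B^\top X+XB$. The estimator does not use $\mathcal S$ and has three steps.

1. *Find the exclusions.* Define $\widehat\Lambda$ on symmetric matrices by letting $\langle X,\widehat\Lambda X'\rangle$ be the pilot average of $X_{Y_1Y_2}X'_{Y_3Y_4}$. Let $\widehat\Pi$ project onto its right singular vectors with singular value below $\lambda\sigma^4/2$.
2. *Find their symmetries.* Compute the span of the $K$ lowest right singular vectors of the linear map $\widehat L:B\mapsto(I-\widehat\Pi)D_B\widehat\Pi$, using Frobenius norms.
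3. *Diagonalize.* Project a standard Gaussian matrix onto this span. Its eigenvectors, scaled to have unit sum, are the columns of $\widehat C$.

Below, $\|\cdot\|_1$ is the largest absolute column sum, and $\bar y_i$ is the vector of report frequencies for target $i$.

**Theorem 5 (Polynomial-time recovery and selection).** *Suppose that the pilot objects are i.i.d. from a law within total variation $\varepsilon$ of (1), with $M=4$. There is an absolute constant $c$ such that, if $\delta\in(0,1)$ and*
$$\eta:=\frac{cK^7(n^{-1/2}+\varepsilon)}{\lambda\sigma^9\delta^2}\le\frac15,$$
*then, after ordering the columns, $\|\widehat C^{-1}C-I\|_1\le\eta$ with probability at least $1-\delta$.*

*Suppose also that $C_{kk}\ge2/3$ for all $k$ and that $\delta\le q/2$. Name each column of $\widehat C$ by its largest entry. The Benjamini–Yekutieli procedure at level $q/2$, applied to*
$$p_{ik}=\exp\Big\{-\tfrac{M_i}{32}\big[(\widehat C^{-1}\bar y_i)_k-\eta\big]_+^2\Big\},$$
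*has $\mathrm{FDR}\le q$. If $\eta\le w/5$ and every $M_i\ge512\,w^{-2}\log(H^2/\delta)$, it releases all claims with $\theta_{ik}\ge w$ with probability at least $1-2\delta$.*

The dependence on the minority share $w$ is the $w^{-2}$ that Anonymous (2027, Proposition 1) shows to be necessary in a related model with *known* noise.

## 4 WORKED EXAMPLES

We apply the rule to three questions.

**Q1: Can labels in one task have different fates?** Take an ordered scale with $K\ge3$ grades, in which exactly the neighboring grades can be valid together. If $|k-l|\ge2$, then $\{l\}$ is a witness for $(k,l)$. If $l=k\pm1$, then $\{k\pm2\}$ is a witness whenever that grade exists. The remaining pairs, $(2,1)$ and $(K-1,K)$, have no witness. So four annotators resolve every grade except $2$ and $K-1$, and no depth resolves those. On the scale entailment–neutral–contradiction, the two ends are resolved and neutral never is.

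**Q2: Do later rounds matter?** Take four labels, at most two of them valid at once, with every pair compatible except $\{1,2\}$. Depth four resolves labels 1 and 2 and deletes nothing from $U_3$ or $U_4$. At depth five, the second round can use $J=(1)$ and $J=(2)$ with $Q=\{4\}$. This resolves label 3, and label 4 follows by symmetry. A single round would have needed six annotators.

**Q3: What happens for a typical pattern?** Draw $N$ independent sets, each containing every label independently with probability $\rho$. Let $\mathcal S$ consist of their subsets.

**Proposition 6 (All-or-nothing threshold).** *Fix $\beta\in(0,1)$ and a noninteger $t>1$. Put $\rho=K^{-\beta}$ and $N=\lfloor\rho^{-t}\rfloor$. With probability tending to one as $K\to\infty$, no label is resolved at any depth below $2\lceil t\rceil$, and every label is resolved at depth $2\lceil t\rceil$.*

The required depth stays bounded although the generating sets have about $K^{1-\beta}$ labels each.

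## 5 DISCUSSION

Error and disagreement can be separated because noise produces combinations of reports that genuine perspectives never produce. The elimination rule counts exactly how many annotators it takes to exploit this.

The positive result also covers ballots with several marks. Suppose that ballots are independent given $\theta\in[0,1]^K$, with mean $b+C\theta$, where $C$ is invertible and $b$ is an unknown background rate. Marks within a ballot may be arbitrarily dependent. Append a constant coordinate to $\theta$ and to the ballot, and restrict attention to models in which $(\theta,1)$ is nondegenerate. Steps 2–4 of the proof of Theorem 2(a) apply unchanged. Under pairwise separation, four ballots therefore identify $b$, and identify $C$ up to the order and scale of its columns.

There are limitations. The converse is proved only for model (1). Confusion matrices may vary across annotators but not across objects. The rule in Theorem 4 is not efficient, both selection rules need a lower bound on nondegeneracy, and the constants in Theorem 5 are far from practical. We report no experiments.

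## ETHICS STATEMENT

Validity here means that some part of the sampled population intends a label. An unresolved label is one that the table cannot separate from error, and it should not be treated as invalid.

## A NOTATION SUMMARY

| Notation | Meaning |
|---|---|
| Form | Homogeneous polynomial on $\mathbb R^K$ |
| $\Delta(\mathcal S)$ | Points of the simplex with support in $\mathcal S$ |
| $\mathcal C(\mathcal S)$ | Convex cone generated by $\{u^{\otimes M}:u\in\Delta(\mathcal S)\}$ |
| $\overline F$ | The set of labels $k$ with $U_k\cap F\ne\varnothing$ |
| $e_k$ | The $k$th coordinate vector |

## B AUXILIARY RESULTS

Both lemmas are standard in kind.

**Lemma 7 (Interior moment tensors).** *Let $\mathcal S$ be closed under taking subsets and contain all singletons.*

1. *The span of $\mathcal C(\mathcal S)$ consists of the symmetric tensors that vanish at all index tuples whose set of indices is not in $\mathcal S$.*
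2. *Let $\zeta$ be a random point of $\Delta(\mathcal S)$. Suppose that every degree-$M$ form $\varphi\ge0$ on $\Delta(\mathcal S)$ with $\mathbb E\varphi(\zeta)=0$ vanishes on $\Delta(\mathcal S)$. Then $\mathbb E\zeta^{\otimes M}$ is in the relative interior of $\mathcal C(\mathcal S)$.*
3. *Every relative interior tensor $T$ whose entries sum to one is the moment tensor of a nondegenerate law with pattern $\mathcal S$.*

*Proof.* Linear functionals on symmetric tensors correspond to forms of degree $M$. A form vanishes on $\Delta(\mathcal S)$ exactly when none of its monomials has support in $\mathcal S$. This gives (1).

A relative boundary point of a convex cone has a supporting functional that is zero at the point, nonnegative on the cone, and not identically zero on the cone. This gives (2).

For (3), let $G_0$ be the average of the uniform laws on the faces of $\Delta(\mathcal S)$, with moment tensor $T_0$. For small $\epsilon>0$, the tensor $T-\epsilon T_0$ is a finite nonnegative combination of tensors $u^{\otimes M}$ with $u\in\Delta(\mathcal S)$. Add the corresponding atoms to $\epsilon G_0$. The resulting measure has tensor $T$, and hence total mass one. It has pattern $\mathcal S$ and is nondegenerate because it dominates $\epsilon G_0$. □

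**Lemma 8 (Perturbed kernels).** *Suppose that $\|Lx\|\ge\gamma\operatorname{dist}(x,\ker L)$ for all $x$, and that $\|\widehat L-L\|\le\epsilon<\gamma/2$. Then exactly $\dim\ker L$ singular values of $\widehat L$ are below $\gamma/2$. The projector onto their right singular vectors is within $2\epsilon/\gamma$ of the projector onto $\ker L$.*

*Proof.* By Weyl's inequality, that many singular values are at most $\epsilon$, and the rest are at least $\gamma-\epsilon$. A unit vector $x$ in the span of the former has $\|Lx\|\le2\epsilon$, so it is within $2\epsilon/\gamma$ of $\ker L$. For subspaces of equal dimension, the largest such distance equals the distance between the projectors. □

## C PROOFS OF THEORETICAL RESULTS

### Proof of Proposition 1

By nondegeneracy and Lemma 7(2), $T=\mathbb E\theta^{\otimes3}$ is in the relative interior of $\mathcal C(\mathcal S)$. Parametrize the matrices $A$ with unit column sums by their $K(K-1)$ off-diagonal entries. For each pair of opposites $\{k,m\}$, impose the $K$ equations
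$$\mathbb E[(A\theta)_k(A\theta)_m\,\theta]=0.$$
They hold at $A=I$. Their derivative in direction $B$ is $\mathbb E[\{(B\theta)_k\theta_m+\theta_k(B\theta)_m\}\theta]$. Since $\theta_k\theta_m=0$, it involves only the off-diagonal entries of rows $k$ and $m$.

Suppose that $v$ is orthogonal to the image of this derivative. Set one of the two rows equal to $v^\top$ and the other to zero, off the diagonal. This gives $\mathbb E[\theta_m(v^\top\theta)^2]=\mathbb E[\theta_k(v^\top\theta)^2]=0$. By nondegeneracy, the first equality forces $v_l=0$ for $l\ne k$, and the second forces $v_l=0$ for $l\ne m$. Thus $v=0$.

Different pairs use different rows, so all $K^2/2$ equations have independent derivatives. Near $I$, their solutions form a manifold of dimension $K(K-2)/2$. For these $A$, the tensor $A^{\otimes3}T$ is close to $T$ and lies in the span of $\mathcal C(\mathcal S)$, by Lemma 7(1). Lemma 7(3) supplies a law $G'$ with pattern $\mathcal S$ and this tensor. The model $(C_jA^{-1},G')$ is equivalent to the original. □

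### Proof of Theorem 2(a)

*Step 1 (one change of coordinates).* Mark the second model by primes. The joint law of reports $j\ne j'$ is the matrix $C_j\Sigma C_{j'}^\top$, where $\Sigma=\mathbb E\theta\theta^\top$ is invertible. It determines $K$ and the column space of $C_j$. Hence $C_j=C'_jA_j$ for an invertible $A_j$ with unit column sums, and $A_j\Sigma A_{j'}^\top=\Sigma'$. Comparing two annotators through a third shows that all the $A_j$ equal one matrix $A$. By (1) and its marginals, $\theta'$ and $A\theta$ have the same moments up to order $M$.

Let $x_1,\dots,x_K$ be the coordinate forms, and put $x'=Ax$. For polynomials of degree at most $M$, define
$$\mathcal L(f)=\mathbb Ef(\theta)=\mathbb Ef(A^{-1}\theta').$$
The first model describes $\mathcal L$ in the basis $x$, and the second describes it in the basis $x'$. We show that each round of the rule can be expressed through $\mathcal L$ without choosing a basis.

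*Step 2 (encoding the state).* Given the current sets $U_k$, let $W_k=\operatorname{span}\{x_l:l\in U_k\}$. Let $\mathfrak a$ be the space of linear maps $B$ on linear forms such that $Bx_k\in W_k$ for all $k$. Write $Bx_k=\sum_lB_{kl}x_l$.

The space $\mathfrak a$ contains the coordinate projections, so its invariant subspaces are spanned by coordinates. By (3), they are exactly the sums of the $W_k$. An invariant subspace that contains $x_k$ contains $W_k$. Hence the $W_k$ are exactly the nonzero invariant subspaces that are not sums of smaller invariant subspaces. So $\mathfrak a$ determines the family $\{W_k\}$.

*Step 3 (one round).* For $J=(u_1,\dots,u_a)$ and $b\ge1$ with $a+2b\le M$, define
$$\mathcal N_{J,b}=\{\text{forms }p\text{ of degree }b:\ \mathcal L(w_1\cdots w_a\,p^2)=0\text{ for all }w_i\in W_{u_i}\}.$$
By multilinearity, it suffices to take $w_i=x_{v_i}$ with $v_i\in U_{u_i}$. Since $\theta\ge0$, the condition then says that $\theta_{v_1}\cdots\theta_{v_a}p(\theta)=0$ almost surely. Nondegeneracy gives
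$$\mathcal N_{J,b}=\operatorname{span}\{x^\gamma:\ |\gamma|=b,\ (J,\operatorname{supp}\gamma)\text{ is blocked}\}.$$

Extend $B$ to forms by the product rule:
$$D_Bx^\gamma=\sum_{k,l}\gamma_kB_{kl}\,x^{\gamma-e_k+e_l}.$$
Distinct pairs $(k,l)$ with $k\ne l$ give distinct monomials. Therefore $D_B$ preserves $\mathcal N_{J,b}$ exactly when $B_{kl}=0$ for every pair $(k,l)$ such that some monomial $x^\beta$ of degree $b-1$ satisfies
$$x^\beta x_k\in\mathcal N_{J,b},\qquad x^\beta x_l\notin\mathcal N_{J,b}.$$
This is condition (2) with $Q=\operatorname{supp}\beta$, and the cost of $(J,Q)$ is at most $M-2$. Conversely, every instance of (2) arises in this way, with $x^\beta=\prod_{m\in Q}x_m$. So the state after the round is
$$\{B\in\mathfrak a:\ D_B\mathcal N_{J,b}\subseteq\mathcal N_{J,b}\text{ for all }J,b\}.$$
By Step 2, this space depends only on $\mathfrak a$ and $\mathcal L$. Both models start from the space of all linear maps. By induction, $\mathfrak a=\mathfrak a'$ after every round, and hence at termination.

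*Step 4 (matching labels).* Since $\det A\ne0$, we can rename the primed labels so that $A_{kk}\ne0$ for all $k$. The subspace $W'_k$ is invariant under $\mathfrak a$ and contains $x'_k=\sum_lA_{kl}x_l$. It therefore contains $x_k$, and so contains $W_k$. Moreover,
$$\sum_k\dim W'_k=\dim\mathfrak a'=\dim\mathfrak a=\sum_k\dim W_k.$$
Hence $W'_k=W_k$ for every $k$. In particular $x'_k\in W_k$, which is the claim. □

### Proof of Theorem 2(b)

Throughout, $U$ is the final output of the rule. Call the set $Q\cup\{u_1,\dots,u_a\}$ *visible* if $(J,Q)$ is blocked and has cost at most $M$. Let $\mathcal S'$ be the family of sets that contain no visible set. Visible sets are incompatible, as the choice $v_i=u_i$ shows, so $\mathcal S\subseteq\mathcal S'$. We construct a law with pattern $\mathcal S'$ whose moments match those of $A\theta$.

*Step 1 (if $F\in\mathcal S'$, then $\overline F\in\mathcal S'$).* It suffices to add one label $k\notin F$ for which some $l\in F$ lies in $U_k$. Suppose that a blocked pair $(J,Q)$ of cost at most $M$ uses only labels in $F\cup\{k\}$.

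Replace each occurrence of $k$ in $J$ by $l$. The pair stays blocked, because $U_l\subseteq U_k$. If $k\in Q$, replace it there by $l$ as well. The pair again stays blocked: otherwise $(J,Q\setminus\{k\})$, which has cost at most $M-2$, would delete $l$ from $U_k$. The cost has not increased, so $F$ contains a visible set. This is a contradiction.

*Step 2 (the enlarged region).* Put
$$\Omega=\{x\in\mathbb R^K:\ Ax\ge0,\ \operatorname{supp}(Ax)\in\mathcal S'\}.$$
By (3), the matrices that vanish at all $(k,l)$ with $l\notin U_k$ are closed under multiplication. Since $A^{-1}$ is a polynomial in $A$, it is one of them. Any such matrix maps vectors supported in $F$ to vectors supported in $\overline F$. Step 1 now shows that $\theta\in\Omega$ almost surely, and that every $x\in\Omega$ has support in $\mathcal S'$.

**Claim.** *If a form $\varphi$ of degree $M$ is nonnegative on $\Omega$ and $\mathbb E\varphi(\theta)=0$, then $\varphi$ vanishes on $\Omega$.*

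*Step 3 (an extreme monomial).* Discard the monomials of $\varphi$ whose support is outside $\mathcal S'$, since they vanish on $\Omega$. We have $\varphi(\theta)=0$ almost surely. By nondegeneracy, every remaining monomial has support in $\mathcal S'\setminus\mathcal S$.

Suppose that some monomial remains. Choose one, $x^\alpha$, that maximizes $\sum_k\alpha_k(\alpha_k-1)$. Let
$$P=\{k:\alpha_k=1\},\qquad Q=\{k:\alpha_k\ge2\}.$$
With $P$ read as a list, the pair $(P,Q)$ has cost at most $M$. It is not blocked, because $P\cup Q\in\mathcal S'$. So there are labels $v_u\in U_u$, for $u\in P$, such that
$$F:=Q\cup\{v_u:u\in P\}\in\mathcal S.$$

For every monomial $x^\beta$ of $\varphi$, maximality gives $\sum_k\beta_k(\beta_k-1)\le\sum_{m\in Q}\alpha_m(\alpha_m-1)$. Rearranging,
$$\sum_{m\in Q}(2\alpha_m-1)(\alpha_m-\beta_m)\ \ge\ \sum_{m\in Q}(\beta_m-\alpha_m)^2+\sum_{k\notin Q}\beta_k(\beta_k-1).\tag{4}$$

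*Step 4 (a path inside $\Omega$).* Let $R=P\setminus F$. Take $y\in(0,\infty)^{F\setminus Q}$, $z\in\mathbb R^R$ and $t\ge1$. Define $x(t)$ to have coordinates $t^{2\alpha_m-1}$ for $m\in Q$, to equal $y$ on $F\setminus Q$ and $z$ on $R$, and to be zero elsewhere.

Fix $y$. We check that $x(t)\in\Omega$ for all $t\ge1$ and all sufficiently small $z$, *of either sign*.

- If $k\in\overline F$, the coordinates in $F$ contribute to $(Ax(t))_k$ a positive amount that is bounded below uniformly in $t$. It dominates the contribution of a small $z$.
- If $k\notin\overline F$, then $U_k$ also misses $R$, because $u\in U_k\cap R$ would give $v_u\in U_u\cap F\subseteq U_k\cap F$. So $(Ax(t))_k=0$.

Thus $Ax(t)$ is nonnegative with support $\overline F$, which belongs to $\mathcal S'$.

*Step 5 (the contradiction).* Let $d=\sum_{m\in Q}(2\alpha_m-1)\alpha_m$. By (4), no monomial of $\varphi$ has degree above $d$ in $t$. A monomial of degree exactly $d$ agrees with $\alpha$ on $Q$ and has exponents at most one elsewhere. Hence
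$$\psi(y,z)=\lim_{t\to\infty}t^{-d}\varphi(x(t))$$
is a polynomial of degree at most one in each variable. Distinct monomials of $\varphi$ that survive in the limit give distinct monomials of $\psi$. The monomial $x^\alpha$ survives, so $\psi\ne0$.

By Step 4, $\psi(y,z)\ge0$ for small $z$. Also $\psi(y,0)=0$, since $F\in\mathcal S$ and $\varphi$ has no compatible monomial. As $\psi$ is affine in each coordinate, $\psi(y,0)$ is the average of $\psi(y,z)$ over all sign changes of the coordinates of $z$. So $\psi(y,z)=0$ for all small $z$, and therefore for all $z$. This holds for every positive $y$, so $\psi=0$. This contradiction proves the claim.

*Step 6 (the second model).* By the claim, Lemma 7(2) applies to $\zeta=A\theta$ and $\mathcal S'$. Lemma 7(3) then gives a nondegenerate law $G'$ with pattern $\mathcal S'$ and $\mathbb E\theta'^{\otimes M}=\mathbb E(A\theta)^{\otimes M}$. With confusion matrices $C_jA^{-1}$, it reproduces (1). □

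### Proof of Corollary 3

In the first round, the choice $v_i=k$ shows that $(J,Q\cup\{k\})$ can be blocked only if $Q\cup\{k\}\notin\mathcal S$. Consequently,
$$\text{if all sets of size }r\text{ are compatible, nothing is deleted at any depth }M<2r+2.\tag{5}$$
The case $r=1$ gives part 1.

A deletion through $(J,Q)$ yields a witness $Q\cup\{v_1,\dots,v_a\}$ of size at most $M-2$. Conversely, a witness $S$ with $2|S|+2\le M$ causes a deletion in the first round, with $J$ empty and $Q=S$. This proves part 3, and part 2 follows. □

### Proof of Theorem 4

We use the theorem of Benjamini & Yekutieli (2001). If the null p-values are super-uniform, the step-up rule with thresholds $rq'/(H\sum_{s\le H}s^{-1})$, for $r=1,\dots,H$, has FDR at most $q'$ under any dependence.

*(a) Validity.* Since $\|I-C\|_1\le2/3$, we have $\|C^{-1}\|_1\le3$. Let $\widehat P$ be the empirical law of the pilot reports and $P$ its mean, so that $\mathbb E\|\widehat P-P\|_2^2\le1/n$. Let $\mathfrak B$ contain the models in $\mathfrak M_\tau$ whose law $P'$ satisfies $\|P'-\widehat P\|_2^2\le2/(q\sqrt n)$. By Markov's inequality, $\mathfrak B$ misses the truth with probability at most $q/(2\sqrt n)$. Following Berger & Boos (1994), put
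$$p_{ik}=\sup_{(C',G')\in\mathfrak B}\exp\big\{-M_i[(C'^{-1}\bar y_i)_k]_+^2/18\big\},$$
with $p_{ik}=1$ if $\mathfrak B$ is empty. Apply the step-up rule with $q'=q/2$.

The statistic $(C^{-1}\bar y_i)_k$ averages $M_i$ independent variables in $[-3,3]$ with mean $\theta_{ik}$. Given any pilot for which $\mathfrak B$ contains the truth, Hoeffding's inequality makes the null p-values super-uniform. Hence $\mathrm{FDR}\le q/2+q/2$.

*Power.* Let $v$ be row $k$ of $C^{-1}$. For $l\ne k$, the equation $(vC)_l=0$ gives $|v_l|\le\frac12\max_m|v_m|$. So the unique largest entry of row $k$, in absolute value, is in position $k$. The same holds for every model in $\mathfrak M_\tau$.

Suppose that $k$ is resolved and that $(C',G')\in\mathfrak M_\tau$ is equivalent to the truth. By Theorem 2(a), some row of $C'^{-1}$ equals $c_0v$ for a scalar $c_0$. By the preceding paragraph it is row $k$. Also $c_0>0$, because $\mathbb E\theta'_k=c_0\mathbb E\theta_k$. Thus $(C'^{-1}C\theta_i)_k>0$ whenever $\theta_{ik}>0$.

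The class $\mathfrak M_\tau$ is compact under weak convergence of $G$. Indeed, along a subsequence the set of vanishing monomials is constant, and the Gram bounds pass to the limit. Therefore $(C'^{-1}C\theta_i)_k$ is bounded below by a positive constant over all models in $\mathfrak M_\tau$ whose law is close enough to $P$. With probability tending to one, $\mathfrak B$ is nonempty and consists of such models. Since $\bar y_i\to C\theta_i$, we get $p_{ik}\to0$ in probability, and the claim is released.

*(b)* Choose $l\in U_k\setminus\{k\}$. Take $A$ as in Theorem 2(b), close enough to $I$ that $C'=CA^{-1}$ is positive with diagonal entries above $2/3$. Put $\theta'=Ae_l$. Then $\theta'_k>0$, the support of $\theta'$ is $\overline{\{l\}}\in\mathcal S'$, and $C'\theta'=Ce_l$.

All the data therefore have the same law under $(C',G')$ with targets $\theta'$ as under $(C,G)$ with targets $e_l$. In the latter case every claim about $k$ is false. The FDR then equals the probability of releasing any claim, so that probability is at most $q$. □

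### Proof of Theorem 5

Note that $\sigma\le1$ and $\|C\|\le\sqrt K$. Put $\kappa=\sqrt K/\sigma$. The symbol $\lesssim$ hides absolute constants. Each smallness condition used below follows from $\eta\le1/5$ when $c$ is large enough.

*Step 1 (exclusions).* Let $\Lambda$ be the version of $\widehat\Lambda$ under the law (1). By Markov's inequality, with probability at least $1-\delta/3$,
$$\|\widehat\Lambda-\Lambda\|\le\eta_0:=\sqrt{3/(n\delta)}+2\varepsilon.$$
Let $\mathcal N_0$ be spanned by the matrices $e_ke_m^\top+e_me_k^\top$ with $\{k,m\}\notin\mathcal S$, and put $\mathcal N=C^{-\top}\mathcal N_0C^{-1}$. Then
$$\langle X,\Lambda X\rangle=\mathbb E(\theta^\top C^\top XC\theta)^2\ge\lambda\sigma^4\operatorname{dist}(X,\mathcal N)^2,$$
and $\ker\Lambda=\mathcal N$. Let $\Pi$ project onto $\mathcal N$. Lemma 8 gives $\|\widehat\Pi-\Pi\|\le2\eta_0/(\lambda\sigma^4)$.

*Step 2 (symmetries).* Let $L(B)=(I-\Pi)D_B\Pi$ and $\mathcal D=\{C\operatorname{diag}(b)C^{-1}:b\in\mathbb R^K\}$. For $B_0=C^{-1}BC$ and $X_0=C^\top XC$, we have $C^\top(D_BX)C=D_{B_0}X_0$. Hence $L$ vanishes on $\mathcal D$.

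For $k\ne l$, take a witness $\{m\}$ and let $X_0=e_ke_m^\top+e_me_k^\top\in\mathcal N_0$. The $(l,m)$ entry of $D_{B_0}X_0$ is $(B_0)_{kl}$, or twice that if $m=l$. This entry vanishes throughout $\mathcal N_0$. Therefore
$$|(B_0)_{kl}|\le\operatorname{dist}(D_{B_0}X_0,\mathcal N_0)\le\sqrt2\,\kappa^2\|L(B)\|_F,$$
and so $\operatorname{dist}(B,\mathcal D)\le\sqrt2K\kappa^3\|L(B)\|_F$.

Since $\|D_B\|_F\le2\sqrt K\|B\|_F$, we also have $\|\widehat L-L\|\le4\sqrt K\|\widehat\Pi-\Pi\|$. By Lemma 8, the projector onto the computed span differs from the projector onto $\mathcal D$ by
$$\eta_1\lesssim K^3\eta_0/(\lambda\sigma^7).$$

*Step 3 (eigenvectors).* Let $\Gamma$ be the Gaussian matrix. Write $B=C\operatorname{diag}(b)C^{-1}$ for its projection onto $\mathcal D$, and $\widehat B$ for the computed projection.

The functional $b_k-b_l$ equals one at $Ce_ke_k^\top C^{-1}$, a matrix of Frobenius norm at most $1/\sigma$. So $b_k-b_l$ is a centered Gaussian with standard deviation at least $\sigma$. With probability at least $1-2\delta/3$, all gaps $|b_k-b_l|$ exceed $g=\delta\sigma/(2K^2)$ and $\|\Gamma\|_F\le K\sqrt{3/\delta}$. On this event,
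$$C^{-1}\widehat BC=\operatorname{diag}(b)+E,\qquad\|E\|\le\eta_2:=\kappa K\eta_1\sqrt{3/\delta}.$$

By the Bauer–Fike theorem and continuity, exactly one eigenvalue lies within $\eta_2$ of each $b_k$, and it is therefore real. Its eigenvector $v$ satisfies $(g-\eta_2)\|v_{-k}\|_2\le\eta_2\|v\|_2$, where $v_{-k}$ omits coordinate $k$. Scaling to unit sum gives $\widehat C=CV$, with
$$\|V-I\|_1\lesssim\frac{\sqrt K\,\eta_2}{g}\lesssim\frac{K^7(n^{-1/2}+\varepsilon)}{\lambda\sigma^9\delta^2}.$$
For large $c$, both $\|V-I\|_1$ and $\|V^{-1}-I\|_1$ are at most $\eta$. Since $V^{-1}=\widehat C^{-1}C$, the first assertion follows.

*Step 4 (selection).* Condition on this event, which has probability at least $1-\delta$. Each column of $\widehat C$ has $\ell_1$ error at most $1/5$, so it is named correctly. Also $\|\widehat C^{-1}\|_1\le4$. The statistic $(\widehat C^{-1}\bar y_i)_k$ therefore averages independent variables in $[-4,4]$ whose mean is within $\eta$ of $\theta_{ik}$. By Hoeffding's inequality the null p-values are super-uniform. Removing the conditioning gives $\mathrm{FDR}\le q/2+\delta\le q$.

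Under the depth condition, each statistic falls more than $w/4$ below its mean with probability at most $\delta/H^2$. If none does, every claim with $\theta_{ik}\ge w$ has $(\widehat C^{-1}\bar y_i)_k-\eta\ge w/4$. Then $p_{ik}\le\delta/H^2$, which is at most the smallest step-up threshold. □

### Proof of Proposition 6

Put $r=\lfloor t\rfloor$. The probability that some $r$-set is incompatible is at most $K^r\exp(-N\rho^r)\to0$. By (5), nothing is then deleted below depth $2r+2=2\lceil t\rceil$.

Fix $k\ne l$. By Chernoff bounds, the following hold except with probability $\exp(-K^{c'})$, for some $c'>0$ and all large $K$:

- At most $2N\rho$ of the drawn sets contain $k$.
- Some drawn set contains $l$ but not $k$.
- The first such set, $Z$, has at least $\rho K/2$ labels other than $l$.

Condition on $Z$ and on which sets contain $k$ and $l$. Choose $\lfloor\rho K/(2r)\rfloor$ disjoint $r$-subsets $S$ of $Z\setminus\{l\}$. Each $S\cup\{l\}$ is compatible. Each $S\cup\{k\}$ is compatible with probability at most $2N\rho^{r+1}\le1/2$ for large $K$, and these events are independent.

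So $(k,l)$ has a witness of size $r$, except with probability at most $\exp(-K^{c'})+2^{-\lfloor\rho K/(2r)\rfloor}$. A union bound over the pairs and Corollary 3(3) complete the proof. □
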